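# Exact Spacing Policies for Leader-Follower Formations of Heterogeneous Underactuated Surface Vessels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spacing policy prescribes the pose of a follower as a smooth function of the leader's state and finitely many of its derivatives. It is exact if the follower can hold it with zero error. We study which exact policies exist between two-propeller vessels with diagonal inertia and damping, with no bound on the number of derivatives. Suppose that the follower has unequal surge and sway masses and piecewise quadratic or cubic sway damping. We prove that the only exact policy based on relative position is a constant inertial offset with parallel hulls, and that it requires identical normalized sway dynamics. This holds even locally and for time-varying policies. Linear damping is exceptional: any two different hulls admit exact common-heading policies, and these exist precisely outside an explicit set of yaw motions of infinite codimension. However, no time-invariant relative policy between them extends to rest. Finally, for linearly damped heterogeneous fleets with known parameters, we render an explicit policy uniformly globally asymptotically stable over a directed spanning tree, along references with bounded velocity derivatives that stay away from its singularities.

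## I. Introduction

A surface vessel with two propellers has no actuator in sway, so every trajectory it follows satisfies a differential constraint. The constraint depends on the hull, and a motion that is feasible for one vessel is in general infeasible for another. Before a formation can be stabilized, one must therefore know whether the vessels can hold it at all.

In trajectory tracking, this question is usually avoided by generating the reference with a copy of the vessel; see, e.g., [1]–[3]. Wang and Loría [4] carry this approach over to leader-follower formations. They obtain uniform global asymptotic stability (UGAS) for identical, linearly damped vessels that keep a common heading and constant inertial offsets. They name heterogeneous networks and more complex models as future work.

One way to accommodate different hulls is to control a point other than the center of the hull. The hand point [5] is used for heterogeneous formations in [6]. Pettersen and Krstić [7] show that a velocity-dependent zero-sideslip point of a linearly damped vessel moves as a unicycle, and the companion paper [8] treats docking to a leader. Prescribing such a point leaves part of the pose to internal dynamics. Another way, familiar from road platoons [9], is to let the desired spacing depend on velocities and accelerations. It is then natural to ask whether a sufficiently elaborate spacing rule can absorb the difference between two hulls.

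In this note we address that question for smooth rules of any finite order without internal states. The answer depends on the sway damping.

For linear damping, any two different hulls can hold an exact common-heading formation. We determine the largest set of leader motions on which this is possible (Proposition 1). We also show that a time-invariant relative rule valid near rest requires identical sway dynamics, even if the headings may differ (Proposition 2).

Our principal result concerns followers with piecewise quadratic or cubic sway damping and unequal surge and sway masses. For these, every nondegenerate exact policy is a fixed similarity of the plane (Proposition 3). If only relative position is used, the policy is a translation and the sway dynamics coincide. Thus, identical sway dynamics and constant offsets, which are assumed in [4], become necessary for such followers.

Finally, we stabilize an explicit policy for linearly damped fleets, away from its singularities and for all positive gains (Proposition 4).

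The closest structural results concern flatness and dynamic equivalence. Linearly damped ship models are shown to be flat in [10], [11]. Flatness gives local correspondences between the motions of two hulls, but does not by itself keep one hull near the other. Pomet [12] proves that dynamically equivalent systems of equal dimension are statically equivalent unless both are ruled. The vessel is ruled in two ways, so that theorem gives no conclusion here; moreover, our policies need not be invertible. Our proof starts from the highest-derivative argument of Hilbert [13], Sluis [14] and Rouchon [15] (see also [16]) and follows both rulings until they lead to a contradiction. The construction for linear damping uses Gromov's method for inverting underdetermined differential operators [17, Sec. 2.3.8].

Section II states the problem and proves the results. Section III gives an example, and Section IV concludes.

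## II. Problem Formulation and Main Results

We first determine which formations are feasible for two vessels. We then stabilize a formation of many vessels.

### A. Exact Spacing Policies for Two Vessels

Let $p\in\mathbb R^2$ and $\theta$ be the position and heading of a vessel, and let $u,v,\omega$ be its surge, sway and yaw velocities. Write $h(\theta)=[\cos\theta\ \ \sin\theta]^\top$, $n(\theta)=[-\sin\theta\ \ \cos\theta]^\top$ and $R(\theta)=[h\ \ n]$. The model is

$$
\begin{aligned}
&\dot p=uh+vn,\qquad \dot\theta=\omega,\\
&m_{11}\dot u-m_{22}v\omega+d_{11}u=\tau_x,\\
&m_{22}\dot v+m_{11}u\omega+d_y(v)=0,\\
&m_{33}\dot\omega+(m_{22}-m_{11})uv+d_{33}\omega=\tau_\omega,
\end{aligned}\tag{1}
$$

with positive parameters. The sway damping $d_y$ is odd, $C^1$, and smooth outside a finite set. A standard choice is

$$d_y(v)=d_{22}v+d_2|v|v+d_3v^3,\qquad d_{22}>0.\tag{2}$$

The model of [4] has $d_2=d_3=0$, which we call *linear damping*.

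*1) The sway constraint and spacing policies:* The surge and yaw equations can always be solved for the inputs. Hence a $C^2$ curve $(p,\theta)$ is a motion of the vessel if and only if $u=h^\top\dot p$, $v=n^\top\dot p$ and $\omega=\dot\theta$ satisfy

$$\dot v+cu\omega=f(v),\qquad c:=\frac{m_{11}}{m_{22}},\quad f:=-\frac{d_y}{m_{22}}.\tag{3}$$

Quantities of the leader carry the subscript $L$, and those of the follower carry none. We regard $u_L$ and $\omega_L$ as two arbitrary smooth *inputs*. A *jet* is a value of the independent coordinates

$$(t,\ p_L,\ \theta_L,\ v_L;\ u_L,\omega_L,\dot u_L,\dot\omega_L,\dots).\tag{4}$$

A *policy* is a smooth map $(p,\theta)$ of finitely many of these coordinates, defined on a nonempty open set $\mathcal O$. The remaining coordinates are unrestricted. A policy is:

- *exact* if it maps every leader motion whose jets lie in $\mathcal O$ to a motion of the follower;
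- *relative* if $p-p_L$ and $\theta$ do not depend on $p_L$;
- *aligned* if it is relative and $\theta=\theta_L$;
- *nondegenerate* if there is no nonempty open subset of $\mathcal O$ on which the follower obeys a relation

$$\lambda(t)^\top p=F(t,\theta,v,\omega),\qquad \lambda(t)\ne0.\tag{5}$$

The last condition excludes, for instance, a follower that ignores the leader. Relative policies are always nondegenerate, because only the left side of (5) then depends on $p_L$.

If a controller of any kind makes zero formation error an equilibrium for all leader motions in $\mathcal O$, then the policy is exact. The negative results below are therefore independent of the controller.

*2) Linear damping:* Let $f(v)=-\delta v$ with $\delta=d_{22}/m_{22}$. Set $\kappa:=1+c$ and $\sigma:=\dot\omega+\delta\omega$, and let $\mathrm D$ denote the total time derivative. Consider

$$\theta=\theta_L,\qquad p=p_L+d+R(\theta)e,$$

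where $d$ is constant and $e=[e_x\ \ e_y]^\top$. Then $u=u_L+\dot e_x-\omega e_y$ and $v=v_L+\dot e_y+\omega e_x$, so (3) becomes

$$\mathcal Le:=\mathcal L_1e_x+\mathcal L_2e_y=g,\qquad g:=-(\dot v_L+\delta v_L+c\omega u_L),\tag{6}$$

with $\mathcal L_1=\kappa\omega\mathrm D+\sigma$ and $\mathcal L_2=\mathrm D^2+\delta\mathrm D-c\omega^2$. We need to solve (6) without integration. To that end, define

$$\mathcal S\phi:=\begin{bmatrix}\kappa\omega\dot\phi+[(2+3c)\dot\omega+c\delta\omega]\phi\\ -\kappa^2\omega^2\phi\end{bmatrix}.$$

In $\mathcal L\mathcal S\phi$, the terms in $\ddot\phi$ and $\dot\phi$ cancel, and we obtain

$$\mathcal L\mathcal S\phi=c\Delta\phi,\tag{7}$$

$$\Delta:=\kappa\omega\ddot\omega-(1+2c)\dot\omega^2+(1-c)\delta\omega\dot\omega+\delta^2\omega^2+\kappa^2\omega^4.\tag{8}$$

Also, $\mathcal L_1(\Delta\psi)=\Delta\mathcal L_1\psi+\kappa\omega\dot\Delta\psi$. Hence, wherever $\Gamma:=\Delta^2+\omega^2\dot\Delta^2>0$, a solution of (6) is

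$$e=\begin{bmatrix}\Delta\psi\\0\end{bmatrix}+\frac1c\,\mathcal S\Big(\frac{\Delta g}{\Gamma}-\mathcal L_1\psi\Big),\qquad \psi:=\frac{\omega\dot\Delta g}{\kappa\Gamma}.\tag{9}$$

This computation does not use the leader's dynamics. Further derivatives enlarge the domain, up to the set

$$\mathcal Z:=\{\text{jets at which }\mathrm D^k\Delta=0\text{ for all }k\ge0\}.$$

Two facts describe $\mathcal Z$. First, if $\omega=\alpha t^m+\cdots$ with $\alpha\neq0$ and $m\ge1$, then $\Delta=-\alpha^2m(cm+\kappa)t^{2m-2}+\cdots$. So at a jet in $\mathcal Z$, either $\omega\ne0$ or $\omega$ vanishes with all its derivatives. Second, where $\omega\ne0$, direct differentiation gives

$$\mathrm D(\theta+\gamma)=\frac{\omega\Delta}{\sigma^2+\kappa^2\omega^4},\qquad \gamma:=\arctan\frac{\sigma}{\kappa\omega^2}.\tag{10}$$

Consequently, a real-analytic heading never meets $\mathcal Z$ if it turns by $\pi$ or more, or if its rate changes sign.

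**Proposition 1 (Aligned policies).** *Let both vessels have linear damping, with $(c,\delta)\ne(c_L,\delta_L)$. A jet belongs to the domain of some exact aligned policy if and only if it is not in $\mathcal Z$. Moreover, there are time-invariant exact aligned policies whose domains $\mathcal O_1\subset\mathcal O_2\subset\cdots$ exhaust the complement of $\mathcal Z$.*

*Proof:* **Existence.** Let a star denote the formal adjoint. Since $\mathcal L_2^*=\mathrm D^2-\delta\mathrm D-c\omega^2$ is monic, division gives

$$\mathrm D^k\mathcal L_1^*=a_k+b_k\mathrm D+\mathcal N_k\mathcal L_2^*,$$

where $a_k$, $b_k$ and the coefficients of the operator $\mathcal N_k$ are polynomials in $\omega,\dot\omega,\dots$.

Let $\mathcal O_m$ be the open set where the vectors $(a_k,b_k)$, $0\le k\le m$, span $\mathbb R^2$. On $\mathcal O_m$, the least-norm solution of $\sum_k\rho_k(a_k,b_k)=(1,0)$ is smooth, and

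$$\Big(\sum_k\rho_k\mathrm D^k\Big)\mathcal L_1^*-\Big(\sum_k\rho_k\mathcal N_k\Big)\mathcal L_2^*=1 .$$

Taking adjoints yields a differential operator that is a right inverse of $\mathcal L$. Applied to $g$, it defines an exact aligned policy on $\mathcal O_m$.

At a jet outside every $\mathcal O_m$, some $(\zeta_0,\zeta_1)\ne0$ is orthogonal to all $(a_k,b_k)$. Replace $\omega$ by its formal Taylor series, and let $\zeta$ be the formal solution of $\mathcal L_2^*\zeta=0$ with initial data $(\zeta_0,\zeta_1)$. All Taylor coefficients of $\mathcal L_1^*\zeta$ then vanish. The adjoint of (7) gives $\Delta\zeta=0$. Since $\zeta\neq0$, the series $\Delta$ is zero, and the jet lies in $\mathcal Z$.

**Nonexistence.** Suppose that the domain $\mathcal O$ of an exact aligned policy contains a jet of $\mathcal Z$. We may assume that $\omega\ne0$ there. Indeed, every derivative at the initial time of the solution of $\Delta=0$ with data $(\omega,\dot\omega)=(\varepsilon,0)$ is $O(\varepsilon)$, because $\omega/\varepsilon$ solves an equation that is regular at $\varepsilon=0$.

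For $\omega\ne0$, the yaw part of a jet in $\mathcal Z$ is that of an actual solution of $\Delta=0$, and it depends continuously on $(\omega,\dot\omega)$. Let $\Delta_L$ be (8) with the leader's parameters. Then $\kappa\Delta_L-\kappa_L\Delta$ is a polynomial in $(\omega,\dot\omega)$ alone. Its coefficients of $\dot\omega^2$ and $\omega^2$ are $c-c_L$ and $\kappa\delta_L^2-\kappa_L\delta^2$, which are not both zero. After perturbing $(\omega,\dot\omega)$, we thus find a leader motion in $\mathcal O$, on a compact interval, with

$$\omega\ne0,\qquad \Delta\equiv0,\qquad \Delta_L\ne0.$$

By (10), $\dot\gamma=-\omega$ and $\lambda:=h(\theta+\gamma)$ is constant. For any follower motion with this heading, the quantity $I:=\lambda^\top p+v\cos\gamma/(c\omega)$ satisfies

$$\dot I=\frac vc\Big(\kappa\sin\gamma-\frac{\sigma}{\omega^2}\cos\gamma\Big)=0 .$$

Let $\chi$ be a smooth function equal to $0$ near the start of the interval and to $1$ near its end. With $\mathcal L_L,\mathcal S_L$ the operators of the leader, set

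$$e_0:=\chi R^\top\lambda,\qquad e_1:=e_0-\mathcal S_L\Big(\frac{\mathcal L_Le_0}{c_L\Delta_L}\Big).$$

By (7), $\mathcal L_Le_1=0$. Translations preserve motions, so $\mathcal L_Le_0=0$ and $e_1=e_0$ near both ends. Hence, for small $\varepsilon\neq0$, the curve $(p_L+\varepsilon Re_1,\theta)$ is a leader motion in $\mathcal O$. It equals the original motion near the start and its translate by $\varepsilon\lambda$ near the end. Since the policy is relative, the same holds for the follower. Thus $I$ is unchanged at the start and changed by $\varepsilon$ at the end, which contradicts $\dot I=0$. ∎

The set $\mathcal Z$ contains the jets of a leader at rest. There, allowing different headings does not help.

**Proposition 2 (Policies at rest).** *Let both vessels have linear damping. A time-invariant exact relative policy whose domain contains a jet of a leader at rest exists if and only if $(c,\delta)=(c_L,\delta_L)$.*

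*Proof:* If the parameters agree, a constant offset is exact. For the converse, choose axes so that $\theta_L=0$ at the rest jet. Consider the leader motions $u_L=\varepsilon\dot X$, $\theta_L=\varepsilon\Theta$, $v_L=\varepsilon^2V$, where $X,\Theta$ are arbitrary smooth functions on a compact interval and

$$\dot V+\delta_LV=-c_L\dot X\dot\Theta,\qquad \dot Y=\dot X\Theta+V .\tag{11}$$

Their position is $p_L=[\varepsilon X\ \ \varepsilon^2Y]^\top+O(\varepsilon^3)$, and their jets lie in the domain for small $\varepsilon$.

Expand the follower's $p-p_L$, $\theta$, $u$ and $v$ in $\varepsilon$. At order zero, the follower is at rest. Each first-order coefficient is a linear differential expression in $(\dot X,\Theta)$. Each second-order coefficient is a multiple of $V$ plus a quadratic form in $\dot X$, $\Theta$ and their derivatives. All these expressions have constant coefficients.

By (3), the first-order coefficient of $v$ is annihilated by $\mathrm D+\delta$ for all $X,\Theta$, so it is zero. For $X=t$ and $\Theta=0$, the first-order coefficient of $\dot p$ is $[1\ \ 0]^\top$. Hence the follower's heading at rest is $0$ or $\pi$ modulo $2\pi$. By the symmetry $(\theta,u,v)\mapsto(\theta+\pi,-u,-v)$, we may take it to be $0$.

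Let $X_F,\Theta_F$ be the first-order coefficients of the follower's first coordinate and heading. Let $Y_F,V_F$ be the second-order coefficients of its second coordinate and sway velocity. They satisfy (11) with $(c,\delta)$ in place of $(c_L,\delta_L)$, and

$$
\begin{bmatrix}X_F\\ \Theta_F\end{bmatrix}=M(\mathrm D)\begin{bmatrix}X\\ \Theta\end{bmatrix},\quad
V_F=\beta V+Q_1,\quad
Y_F+\frac{V_F}{\delta}=Y+\frac V{\delta_L}+\alpha V+Q_2 .
\tag{12}
$$

Here $M$ is a polynomial matrix, $\alpha,\beta$ are constants, and $Q_1,Q_2$ are quadratic forms as above. The choice $X=\Theta=0$, $V=e^{-\delta_Lt}$ gives $\alpha=0$ and $\beta(\delta-\delta_L)=0$.

Put $a:=c/\delta$ and $a_L:=c_L/\delta_L$. Differentiating the last equation in (12) gives

$$\dot X_F(\Theta_F-a\dot\Theta_F)=\dot X(\Theta-a_L\dot\Theta)+\mathrm DQ_2 .$$

Substitute $[X\ \ \Theta]^\top=\xi e^{st}+\eta e^{-st}$ and keep the terms that are bilinear in $(\xi,\eta)$. Those of $Q_2$ are constant in time. Therefore,

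$$M(-s)^\top H_a(s)M(s)=H_{a_L}(s),\qquad H_a(s):=\begin{bmatrix}0&-s(1-as)\\ s(1+as)&0\end{bmatrix}.$$

Taking determinants, we get $\det M(s)\det M(-s)(1-a^2s^2)=1-a_L^2s^2$. Setting $s=1/a$ gives $a=a_L$. It follows that $M(s)$ is invertible for every $s$.

If $\delta\ne\delta_L$, then $\beta=0$ and $(\mathrm D+\delta)Q_1=-c\dot X_F\dot\Theta_F$. Take $[X\ \ \Theta]^\top=\xi e^{-\delta t/2}$ with $M(-\delta/2)\xi=[1\ \ 1]^\top$. The left side vanishes and the right side does not. Hence $\delta=\delta_L$, and so $c=c_L$. ∎

*3) Nonlinear damping:* We now assume the following about the follower only.

**(N)** $m_{11}\ne m_{22}$, and the real line splits into finitely many intervals on each of which $f$ is a polynomial of degree two or three.

The condition on $f$ holds for (2) whenever $(d_2,d_3)\ne(0,0)$.

**Proposition 3 (Classification of exact policies).** *Let the follower satisfy (N), and let $\mathcal O$ be connected. A nondegenerate policy on $\mathcal O$ is exact if and only if*

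$$p=\rho\,Op_L+d,\qquad h(\theta)=\pm Oh(\theta_L),\tag{13}$$

*with constant $\rho>0$, $d\in\mathbb R^2$, orthogonal matrix $O$ and sign, and*

$$c=c_L,\qquad f(\rho v_L)=\rho f_L(v_L)\quad\text{on }\mathcal O .\tag{14}$$

*In particular, every exact relative policy has $p=p_L+d$ and $\theta=\theta_L$ modulo $\pi$. If both vessels have damping (2), such a policy exists if and only if their vectors $(m_{11},m_{22},d_{22},d_2,d_3)$ are proportional.*

We prepare the proof with three elementary facts. A *box* is a product of open intervals in the coordinates (4), all but finitely many equal to $\mathbb R$, that lies in $\mathcal O$ and on which $f_L$ is smooth. Boxes cover a dense subset of $\mathcal O$. A smooth function on a box either vanishes identically or vanishes nowhere on some smaller box; we call passing to that box *shrinking*. All functions below depend on finitely many coordinates.

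On functions of $(t,p_L,\theta_L,v_L)$, the total derivative is

$$\mathrm D=\partial_t+v_LN+f_L\partial_{v_L}+u_LT+\omega_L\partial_{\theta_L}-c_Lu_L\omega_L\partial_{v_L},\tag{15}$$

where $T:=h(\theta_L)^\top\partial_{p_L}$ and $N:=n(\theta_L)^\top\partial_{p_L}$. Note that $[\partial_{\theta_L},T]=N$ and $[\partial_{\theta_L},N]=-T$.

Fix one input $w\in\{u_L,\omega_L\}$. Let $w_k$ be its $k$th derivative and $\partial_k:=\partial/\partial w_k$. The *order* in $w$ of a scalar or vector function $\varphi$ is the largest $k$ with $\partial_k\varphi\not\equiv0$, or $-1$ if there is none. A *$w_k$-line* is a segment on which only $w_k$ varies.

**(F1)** If $\varphi$ has order at most $k-1$, where $k\ge0$, then $\mathrm D\varphi$ has order at most $k$ and is affine in $w_k$. If $k\ge1$, its slope is $\partial_{k-1}\varphi$.

**(F2)** If $\varphi$ and $\mathrm D\varphi$ have order $-1$ in both inputs, then $\varphi$ depends on $t$ only.

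**(F3)** If $|\mathrm D\varphi|$ is a function of $(t,\varphi)$, then $\varphi$ depends on $t$ only.

Fact (F1) follows from the chain rule and from (15), which is affine in each input separately. For (F2), equation (15) gives $T\varphi=\partial_{\theta_L}\varphi=\partial_{v_L}\varphi=0$, and hence $N\varphi=0$. For (F3), let $k-1$ be the order of $\varphi$ in $w$. On $w_k$-lines, $\mathrm D\varphi$ is affine with constant norm, so it is constant. By (F1), this forces $k=0$. The argument applies to both inputs, and (F2) concludes.

*Proof of Proposition 3:* Every jet is attained by a leader motion. So exactness means that, on every box,

$$\mathrm Dp=uh+vn,\qquad \mathrm D\theta=\omega,\qquad \mathrm Dv+cu\omega=f(v).\tag{16}$$

Assuming (16), we establish the following:

1. On every box, $(p,\theta,v)$ has order $-1$ in both inputs.
2. Every box contains a box on which (13) holds.
3. Equations (13) and (14) hold on $\mathcal O$; conversely, they imply exactness.

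**Item 1)** Neither $u$ nor $\omega$ vanishes identically on a box. Otherwise $\mathrm Dv=f(v)$, so $v$ depends on $t$ only by (F3). If $u\equiv0$, then $|\mathrm Dp|=|v|$. If $\omega\equiv0$, then $\theta$ is constant by (F3), and $\mathrm D(n^\top p)=v$. In both cases, (F3) gives a relation (5).

Suppose that $(p,\theta,v)$ has order $k\ge0$ in an input $w$, and write $\partial:=\partial_k$. Shrink so that $\partial(p,\theta,v)$ and $u\omega$ vanish nowhere. Since $v=n^\top\mathrm Dp$ does not depend on $w_{k+1}$, we have $\partial p=\alpha h$ for some function $\alpha$. The functions $\mathrm Dv$, $u$, $\omega$ are affine in $w_{k+1}$, with slopes $\partial v$, $\alpha$, $\partial\theta$. Differentiating the last equation in (16) once and twice in $w_{k+1}$ gives

$$\partial v=-c(\alpha\omega+u\,\partial\theta),\qquad \alpha\,\partial\theta=0.\tag{17}$$

After shrinking, one of $\alpha$ and $\partial\theta$ vanishes identically and the other nowhere. In particular, $\partial v\ne0$. We may thus assume that $v$ stays in one polynomial piece of $f$, and in this item $f$ denotes that polynomial. There are three cases.

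*Case A: $\partial p\equiv0$ and $\partial\theta\ne0$.* By (F1), $q:=\mathrm Dp$ is affine in $w_k$. From $v=n^\top q$ and (17),

$$n^\top\partial q=(1-c)u\,\partial\theta\ne0 .$$

Hence there is an angle $\psi$, of order at most $k-1$, such that $h(\psi)$ is parallel to $\partial q$ and $\vartheta:=\theta-\psi\in(0,\pi)$. Set $\xi:=h(\psi)^\top q$, $\eta:=n(\psi)^\top q$ and $s:=\sin\vartheta$. Then $\partial\eta=0$, the function $\xi$ is affine in $w_k$ with nonzero slope, and

$$u=\frac{\eta-v\cos\vartheta}{s},\qquad \xi=\frac{\eta\cos\vartheta-v}{s}.\tag{18}$$

Define $J(\vartheta):=\int_{\pi/2}^{\vartheta}(\sin x)^{-c-1}dx$ and $C:=vs^{-c}+c\eta J$. By (18), the differentials satisfy

$$s^c\,dC=dv+cu\,d\vartheta+cs^cJ\,d\eta .$$

Evaluating on $\partial$ gives $\partial C=0$. Evaluating on $\mathrm D$ gives

$$f(v)=s^c\,\mathrm DC-cs^cJ\,\mathrm D\eta+cu\,\mathrm D\psi,\qquad v=s^c(C-c\eta J).\tag{19}$$

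Fix a $w_k$-line and use $\vartheta$ as its parameter. On it, $C$ and $\eta$ are constants, not both zero because $u\ne0$. By (F1), $\mathrm DC$, $\mathrm D\eta$ and $\mathrm D\psi$ are affine functions of $\xi$. With (18), both sides of the first equation in (19) are thus explicit functions of $\vartheta$. They are holomorphic on the strip $0<\operatorname{Re}\vartheta<\pi$, where $\operatorname{Re}\sin\vartheta>0$, so they agree on the whole strip.

Let $\vartheta=\pi/2+iy$ with $y\to+\infty$. Then $s=\cosh y$, $|\cos\vartheta|\le s$, and $J\to iJ_\infty$ with $0<J_\infty<\infty$. Since $C$ and $\eta$ are real,

$$v/s^c\to C-ic\eta J_\infty\ne0 .$$

By (18), $u=O(s^c)$ and $\xi=O(1+s^{c-1})$. So (19) gives $f(v)=O(s^c+s^{2c-1})=o(|v|^2)$, which contradicts $\deg f\ge2$.

In the remaining cases, $\partial\theta\equiv0$, so $\omega$ has order at most $k$ and is affine in $w_k$. Put $X:=h^\top p$, $Y:=n^\top p$, $\kappa:=1+c$ and $\mu:=c/\kappa$. Then $0<\mu<1$, $\mu\ne\frac12$, $\partial Y=0$, and

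$$\partial v=-c\omega\,\partial X\neq0,\qquad \mathrm DY=v-\omega X,\qquad \mathrm Dv+c\omega\,\mathrm DX=f(v)+c\omega^2Y .\tag{20}$$

*Case B: $\partial\theta\equiv0$ and $\partial\omega\ne0$.* By (F1), $\mathrm DY=A+B\omega$, where $A,B$ have order at most $k-1$. Thus $v-A=\omega(X+B)$. Applying $\partial$ and using (20), we find $\partial v=\mu(v-A)\partial\omega/\omega$. Therefore,

$$v=A+K|\omega|^\mu,\qquad \partial K=0,\quad K\ne0 .$$

Substituting this and $X=(v-A)/\omega-B$ into the last equation of (20) gives

$$f(A+K|\omega|^\mu)=\mathrm DA-c\omega(\mathrm DB+\omega Y)+\kappa|\omega|^\mu\,\mathrm DK .\tag{21}$$

On a $w_k$-line, $\mathrm DA$, $\mathrm DB$ and $\mathrm DK$ are affine in $\omega$. The right side of (21) is then a combination of powers of $|\omega|$ with exponents $0,1,2,\mu,1+\mu$. The left side has exponents $0,\mu,2\mu,3\mu$. Distinct powers are linearly independent, and $2\mu$ does not occur on the right. Hence $f''(A)=0$. So $f$ is cubic and $A$ is constant.

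Since $3\mu\ne1+\mu$, the exponents $0$, $\mu$ and $1+\mu$ give $f(A)=0$ and $\kappa\,\mathrm DK=f'(A)K$. By (F3), $K$ depends on $t$ only. What remains of (21) is

$$-c\omega(\mathrm DB+\omega Y)=\tfrac16f'''K^3|\omega|^{3\mu}.$$

This forces $3\mu\in\{1,2\}$, and hence $-(\mathrm DB+\omega Y)=\beta_1(t)+\beta_2(t)\omega$ for some smooth $\beta_1,\beta_2$. Now consider the point

$$r:=p-\frac{v-A}{\omega}h+\beta_2n=-Bh+(Y+\beta_2)n .$$

It satisfies $\mathrm Dr=\beta_1h+(A+\dot\beta_2)n$, whose norm depends on $t$ only. By (F3), $r$ depends on $t$ only. This is a relation (5), a contradiction.

*Case C: $\partial\theta\equiv0$ and $\partial\omega\equiv0$.* Put $W:=v+c\omega X$ and $\ell:=\log|\omega|$. Both have order at most $k-1$, and (20) becomes

$$\mathrm DY=\frac v\mu-\frac Wc,\qquad \mathrm DW=f(v)+c\omega^2Y+(W-v)\mathrm D\ell .\tag{22}$$

By the first equation, $v$ is affine in $w_k$. By the second, $f(v)$ has degree at most two in $w_k$. So $f(v)=f_0+f_1v+f_2v^2$ with $f_2\ne0$, and the coefficient of $w_k^2$ gives

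$$\partial\,\mathrm D\ell=f_2\,\partial v\ne0 .\tag{23}$$

Thus $Q:=\mathrm D\ell-f_2v$ has order at most $k-1$.

Suppose that $k\ge1$. By (F1), $\theta$ has order at most $k-2$. So $\omega$ is affine in $w_{k-1}$, and its slope is nonzero by (23). Put $V:=f_2W$ and $Z:=\mu f_2Y-\ell$. Eliminating $v$ from (22), we obtain

$$
\begin{aligned}
\mathrm DZ&=-Q-V/\kappa,\\
\mathrm DV&=(V+f_1-Q)\mathrm D\ell+f_0f_2+Q(Q-f_1)+\kappa\omega^2(Z+\ell).
\end{aligned}\tag{24}
$$

The first equation and (F1) show that $Z$ has order at most $k-2$. By (F1) again, $Q+V/\kappa=a_0+a_1\omega$, where $a_0,a_1$ have order at most $k-2$. Set $\nu:=1+1/\kappa$, $b_0:=(a_0-f_1)/\nu$ and $b_1:=\kappa a_1$, and define $K$, of order at most $k-1$, by

$$V=K|\omega|^\nu+b_0+b_1\omega .$$

Then $V+f_1-Q=\nu K|\omega|^\nu+b_1\omega$, and the second equation in (24) reads

$$|\omega|^\nu\mathrm DK+\mathrm Db_0+\omega\,\mathrm Db_1=f_0f_2+Q(Q-f_1)+\kappa\omega^2Z+\kappa\omega^2\log|\omega| .\tag{25}$$

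Applying $\partial$ gives $\partial\,\mathrm DK=0$, so $K$ has order at most $k-2$. Hence, on a $w_{k-1}$-line, every term of (25) except the last is a finite combination of real powers of $|\omega|$. The function $\omega^2\log|\omega|$ is not such a combination on any interval. This is a contradiction.

We have shown that $(p,\theta,v)$ has order at most $0$ in both inputs, and that order $0$ leads to Case C after shrinking. Suppose that this occurs for $w$. Then $\theta$ and $\omega$ have order $-1$ in $w$. If $(p,\theta,v)$ has order $-1$ in the other input, so do $\theta$ and $\omega=-\partial v/(c\,\partial X)$. Otherwise, after shrinking, Case C holds for that input too, with the same conclusion. By (F2), $\theta$ depends on $t$ only, which contradicts (23).

**Item 2)** Now $p,\theta,v$ are functions of $(t,p_L,\theta_L,v_L)$. Since $v=n^\top\mathrm Dp$, equation (15) shows that $Tp$, $\partial_{\theta_L}p$ and $\partial_{v_L}p$ are parallel to $h$. Moreover, $u$, $\omega$ and $u\omega=(f(v)-\mathrm Dv)/c$ are polynomials in $(u_L,\omega_L)$ of degree at most one in each variable.

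If $u$ were independent of the inputs on a box, then $p$ would depend on $t$ only, by (F2). If $\omega$ were, then $\theta$ and $n^\top p$ would depend on $t$ only, since $\mathrm D(n^\top p)=v-\omega h^\top p$. Both are excluded by nondegeneracy. Degrees add in a product, so after shrinking, $u$ contains only one input and $\omega$ only the other. In particular, $\partial_{v_L}p=0$ and $\partial_{v_L}\theta=0$. Write

$$Tp=\alpha_1h,\quad \partial_{\theta_L}p=\alpha_2h,\quad T\theta=\beta_1,\quad \partial_{\theta_L}\theta=\beta_2 .$$

Either $\alpha_2=\beta_1=0$ and $\alpha_1\beta_2\ne0$, or $\alpha_1=\beta_2=0$ and $\alpha_2\beta_1\ne0$.

Let $q_0:=\partial_tp+v_LNp$, so that $v=n^\top q_0$. From $N=[\partial_{\theta_L},T]$, we get

$$\partial_{v_L}v=n^\top Np=\alpha_1\beta_2-\alpha_2\beta_1 .$$

The coefficient of $u_L\omega_L$ in the last equation of (16) therefore gives

$$c(\alpha_1\beta_2+\alpha_2\beta_1)=c_L(\alpha_1\beta_2-\alpha_2\beta_1).$$

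Since $c,c_L>0$, the first alternative holds. So $p$ depends on $(t,p_L)$ only.

It follows that $\partial_{\theta_L}q_0=-v_L\alpha_1h$ and $\partial_{\theta_L}v=-\beta_2h^\top q_0$. The coefficient of $\omega_L$ in the same equation then gives $(c-1)\beta_2h^\top q_0=0$. As $v_L$ ranges over an interval,

$$h^\top\partial_tp=0,\qquad h^\top Np=0 .$$

Differentiating the first equality in $\theta_L$ yields $n^\top\partial_tp=0$. Hence $p$ depends on $p_L$ only.

The Jacobian $\partial p/\partial p_L$ maps $h(\theta_L)$ and $n(\theta_L)$ to the nonzero orthogonal vectors $\alpha_1h$ and $\alpha_1\beta_2n$, for all $\theta_L$ in an interval. It is therefore conformal. In complex notation, $p$ or $\bar p$ is a holomorphic function $G$ of $p_L$, with $G'\ne0$. Since $T\theta=0$, the vector $T^2p$ is parallel to $Tp$. That is, $e^{i\theta_L}G''/G'$ is real for all $\theta_L$ in an interval. Thus $G''=0$, and (13) follows from $Tp=\alpha_1h$.

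**Item 3)** By Item 2, all second derivatives of $p$ vanish on a dense subset of $\mathcal O$, and hence everywhere. As $\mathcal O$ is connected, $\rho$, $O$ and $d$ are the same throughout. The second equation in (13) extends by continuity, with constant sign.

For any policy (13), we have $v=\varsigma\rho v_L$ and $u\omega=\varsigma\rho u_L\omega_L$, where $\varsigma=\pm\det O$. Since $f$ is odd, (3) becomes

$$\rho(c-c_L)u_L\omega_L=f(\rho v_L)-\rho f_L(v_L),$$

which is equivalent to (14). Finally, a relative policy has $\rho O=I$, and two functions of the form (2) that agree on an interval have equal coefficients. ∎

**Remark 1.** The condition $m_{11}\ne m_{22}$ cannot be dropped. If $c=1$, then (3) reads $n^\top\ddot p=f(n^\top\dot p)$. One may take $p=p_L+d$ and solve for $\theta$ near any simple root at which the damping is smooth. This is the familiar flatness argument for the hovercraft; see, e.g., [18].

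**Remark 2.** The absence of internal states is also essential. Following the hand-point idea [5], fix $l>0$ and let $p=p_L+d-lh(\theta)$, where

$$l\dot\theta=n^\top\dot p_L-v,\qquad \dot v=f(v)-c(h^\top\dot p_L)\dot\theta .$$

This is a motion of any follower, but its pose depends on the leader's past. Proposition 3 shows that, under (N), no finite number of derivatives can replace this memory.

### B. Formation Tracking Control

Consider finitely many linearly damped vessels, indexed by $i\ge1$, with known and possibly different parameters. They form a directed spanning tree rooted at a virtual leader $0$, and $\pi(i)$ is the parent of vessel $i$. The virtual leader follows a smooth curve $(p_0,\theta_0)$, which need not be feasible for any hull. Its heading, its body velocities and finitely many of their derivatives are relayed along the tree.

The desired motion of vessel $i$ is

$$\theta_i^*=\theta_0,\qquad p_i^*=p_0+d_i+R(\theta_0)e_i,$$

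where the constants $d_i$ define the shape of the formation and $e_i$ is given by (9) with the parameters of hull $i$. In this subsection, a star marks the value of a variable along this motion, and a tilde marks its actual value minus its desired value. We omit the index $i$ on hull parameters.

Let $\Lambda:=\operatorname{diag}\{d_{22}/m_{11},d_{22}/m_{22}\}$ and $r_i:=R(\theta_i)\Lambda^{-1}[u_i\ \ v_i]^\top$. Then $z_i:=p_i+r_i$ is the zero-sideslip point of [7]. From (1),

$$\dot z_i=U_ih_i,\qquad \dot r_i=\dot z_i-R_i\Lambda R_i^\top r_i,\qquad U_i:=u_i+\frac{\tau_{xi}-d_{11}u_i}{d_{22}},\tag{26}$$

where $h_i=h(\theta_i)$ and $R_i=R(\theta_i)$. We keep the heading-first cascade of [2], [4]. With $\tilde z_0:=0$, we apply

$$
\begin{aligned}
\tau_{xi}&=d_{11}u_i+d_{22}\big[U_i^*-u_i-k_{xi}h_i^\top(\tilde z_i-\tilde z_{\pi(i)})\big],\\
\tau_{\omega i}&=(m_{22}-m_{11})u_iv_i+d_{33}\omega_i+m_{33}\big(\dot\omega_0-k_{\theta i}\tilde\theta_i-k_{\omega i}\tilde\omega_i\big).
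\end{aligned}\tag{27}
$$

Positions enter (27) only through $p_i-p_{\pi(i)}$.

**Proposition 4 (Formation tracking).** *Suppose that the body velocities of the virtual leader and each of their derivatives are bounded on $t\ge0$, and that $\inf_{t\ge0}\Gamma_i(t)>0$ for every $i$. Then, for all positive gains, the origin of the stacked error $E=(\tilde p_i,\tilde\theta_i,\tilde u_i,\tilde v_i,\tilde\omega_i)_i$ is UGAS under (27). More precisely, there are $C,\lambda>0$ such that*

$$|E(t)|\le C|E(t_0)|\,e^{C|E(t_0)|}\,e^{-\lambda(t-t_0)},\qquad t\ge t_0\ge0 .\tag{28}$$

*Proof:* The denominators in $e_i$ and its derivatives are powers of $\Gamma_i$, so $U_i^*$ and $r_i^*$ are bounded. Consequently, $|E|$ is equivalent, uniformly in time, to the norm of $(\tilde z_i,\tilde r_i,\tilde\theta_i,\tilde\omega_i)_i$. Since (9) solves (6), the desired motion also satisfies (26). The closed loop is the cascade

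$$
\begin{aligned}
\ddot{\tilde\theta}_i&=-k_{\omega i}\dot{\tilde\theta}_i-k_{\theta i}\tilde\theta_i,\\
\dot{\tilde z}_i&=-k_{xi}h_ih_i^\top(\tilde z_i-\tilde z_{\pi(i)})+U_i^*(h_i-h_0),\\
\dot{\tilde r}_i&=-R_i\Lambda R_i^\top\tilde r_i+\dot{\tilde z}_i-(R_i\Lambda R_i^\top-R_0\Lambda R_0^\top)r_i^* .
\end{aligned}\tag{29}
$$

Each equation is linear in its own state, so solutions are forward complete. The first equation is exponentially stable.

We claim that $h_0$ is persistently exciting. By (8) and boundedness, $\sqrt{\Gamma_i}$ is at most a constant times $|\omega_0|+|\dot\omega_0|$. So this sum is bounded away from zero. Suppose that the matrices $\int_t^{t+1}h_0h_0^\top ds$ were not uniformly positive definite. By the Arzelà–Ascoli theorem, a sequence of time shifts of $\theta_0$, taken modulo $2\pi$, would converge in $C^2[0,1]$ to a function $\bar\theta$ with $h(\bar\theta)$ orthogonal to a fixed unit vector. Then $\bar\theta$ would be constant, contradicting the lower bound.

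By Theorem 1 in the Appendix, $\dot x=-k_{xi}h_0h_0^\top x$ is uniformly exponentially stable. Moreover, $\|h_ih_i^\top-h_0h_0^\top\|\le|\tilde\theta_i|$, and $\int_{t_0}^\infty|\tilde\theta_i|\,dt$ is at most a constant times $|E(t_0)|$. By Gronwall's inequality, the transition matrix of $-k_{xi}h_ih_i^\top$ is bounded by $Ce^{C|E(t_0)|}e^{-\lambda(t-s)}$ for $t\ge s\ge t_0$. Variation of constants and induction along the tree give a bound of the form (28) for every $\tilde z_i$ and $\dot{\tilde z}_i$, after enlarging $C$ and reducing $\lambda$.

Finally, $R_i\Lambda R_i^\top$ is symmetric and uniformly positive definite. The last equation of (29) thus gives a bound of the same form for $\tilde r_i$. ∎

## III. Example

We check the hypothesis of Proposition 4 analytically for the slalom $\omega_0=A\sin\Omega t$, with $A,\Omega>0$. At the zeros of $\omega_0$, we have $\Delta=-(1+2c)A^2\Omega^2\ne0$. Elsewhere, $\Delta=\omega_0^2P(\cot\Omega t)$, where

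$$P(x)=\delta^2-\kappa\Omega^2+(1-c)\delta\Omega x-(1+2c)\Omega^2x^2+\frac{\kappa^2A^2}{1+x^2}.$$

The second derivative of $1/(1+x^2)$ is at most $1/2$. Hence $P$ is strictly concave and $P(0)>0$, provided that

$$\frac{\kappa^2}{1+2c}<\frac{4\Omega^2}{A^2},\qquad \delta^2\ge\kappa\Omega^2 .\tag{30}$$

The zeros of $P$ are then simple, so the periodic function $\Gamma$ has a positive minimum.

The vessel simulated in [4] has $m_{11}=1.012$, $m_{22}=1.982$ and $d_{22}=18.99$, and its parameters are multiplied there by factors in $[0.5,1.5]$. Over this whole range, $c<1.54$ and $\delta>3.19$, so $\kappa^2/(1+2c)<1.59$. Take $\Omega=0.3$ and $A=0.355$, the frequency and yaw-rate bound used there. Then $4\Omega^2/A^2>2.85$, and (30) holds. Thus any fleet from this range, with known parameters, converges exponentially to the formation (9) along this slalom at any constant surge and sway velocities.

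For a linearly damped leader in a steady turn, (9) reduces to

$$e=\frac{(a_L-a)u_L}{\delta^2+\kappa^2\omega^2}\begin{bmatrix}\delta^2\\-\kappa^2\omega/a\end{bmatrix},\qquad a=\frac{m_{11}}{d_{22}} .$$

In a gentle turn, this is approximately a time headway of $a-a_L$. If a term $d_2|v|v$ is added to the damping of a follower with $m_{11}\ne m_{22}$, then Proposition 3 shows that no exact relative policy with this leader exists, however small $d_2>0$ is.

## IV. Conclusion

We classified the nondegenerate exact spacing policies of any finite order for followers with unequal surge and sway masses and piecewise quadratic or cubic sway damping. Among relative policies, only constant inertial offsets between hulls with the same sway dynamics remain. For different linearly damped hulls, we found the maximal domain of common-heading policies, stabilized an explicit one away from its singularities, and excluded time-invariant relative policies at rest. We have not decided whether such hulls, when the follower has $m_{11}\ne m_{22}$, admit a time-invariant relative policy with unequal headings near a straight course at nonzero speed. Non-diagonal models and general smooth damping also remain open.

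## Appendix: Persistency of Excitation

**Theorem 1 ([19]).** *Let $h:\mathbb R_{\ge0}\to\mathbb R^m$ be bounded and continuous. Suppose that there are $T,\varepsilon>0$ such that $\int_t^{t+T}h(s)h(s)^\top ds\ge\varepsilon I$ for all $t\ge0$. Then, for every $k>0$, the origin of $\dot x=-kh(t)h(t)^\top x$ is uniformly globally exponentially stable.*
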